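# A Short Proof of Asymptotic Normality and Two-Stage Coverage for High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aoshima and Yata (2011) showed that the squared error of a linear combination of high-dimensional sample means is asymptotically normal, and that a two-stage confidence region built on this limit attains a prescribed coverage probability. In this paper, we give a short, self-contained proof of both results under assumptions weaker than theirs. One elementary bound on the variance of a squared norm yields (1) the *asymptotic normality*, through a telescoping sum, and (2) the *consistency of the estimated sample sizes*. A conditioning step then gives (3) the *coverage of the two-stage region* for every pilot size tending to infinity. No central limit theorem, mixing theory or Gaussian comparison is invoked.

**Keywords:** Asymptotic normality; Confidence region; HDLSS; Quadratic form; Sample size determination; Two-stage procedure.

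**Subject Classifications:** 62L10, 62H10; 60F05.

## 1. INTRODUCTION

When the dimension $p$ of the data is much larger than the sample size, a sample mean lies far from its target. Its squared distance from the target is nevertheless predictable, and the fluctuation of that distance can be used for inference. Aoshima and Yata (2011) based a theory of two-stage sampling for such high-dimension, low-sample-size (HDLSS) data on the asymptotic normality of this fluctuation.

Limit theorems of this kind have mainly been proved in two ways. Hall (1984) and de Jong (1987) applied martingale central limit theorems to degenerate quadratic statistics. Bai and Saranadasa (1996), Chen and Qin (2010) and Peng and Schick (2018) followed that route for sample means of growing dimension. See Aoshima and Yata (2015, 2018) for later results under milder conditions than those of their 2011 paper. On the other hand, Xu et al. (2014) and Wang and Xu (2022) compared the statistic with a quadratic form in Gaussian vectors, which also captures non-normal limits.

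Let $\pi_1,\dots,\pi_k$ be independent $p$-variate populations, with $k$ fixed. From $\pi_i$ we observe i.i.d. vectors $\mathbf x_{i1},\mathbf x_{i2},\dots$ with mean $\boldsymbol\mu_i$ and covariance matrix $\boldsymbol\Sigma_i=\mathbf H_i\boldsymbol\Lambda_i\mathbf H_i^T$. Here, $\mathbf H_i$ is orthogonal and $\boldsymbol\Lambda_i$ is diagonal with entries $\lambda_{i1}\ge\dots\ge\lambda_{ip}>0$. Write
$$(z_{i1l},\dots,z_{ipl})^T=\boldsymbol\Lambda_i^{-1/2}\mathbf H_i^T(\mathbf x_{il}-\boldsymbol\mu_i).$$
We use two conditions, each for $i=1,\dots,k$:

**(B-i)** $E(z_{ijl}^4)\le K$ for a constant $K\ge2$ free of $p$. Moreover, $E(z_{ijl}^2z_{isl}^2)=1$ and $E(z_{ijl}z_{isl}z_{itl}z_{iul})=0$ whenever $j\notin\{s,t,u\}$.

**(B-ii)** $\lambda_{i1}^2/\mathrm{tr}(\boldsymbol\Sigma_i^2)\to0$ as $p\to\infty$.

These conditions are not new; they appear in Aoshima and Yata (2018).

**Remark 1.1.** The hypotheses of Aoshima and Yata (2011) imply (B-i) and (B-ii). Those authors assume bounded fourth moments and $\liminf\lambda_{ip}>0$, together with one of the following:

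- (A-i): the populations are normal;
- (A-ii): $z_{i1l},\dots,z_{ipl}$ are independent;
- (A-iii): the two identities in (B-i) hold, and the centered coordinates of $\mathbf x_{il}$ are strictly stationary and $\rho$-mixing.

Each case gives (B-i). Their condition (A-iv) includes $\mathrm{tr}(\boldsymbol\Sigma_i^4)=o(p^2)$, so that
$$\frac{\lambda_{i1}^2}{\mathrm{tr}(\boldsymbol\Sigma_i^2)}\le\frac{\mathrm{tr}(\boldsymbol\Sigma_i^4)^{1/2}}{p\lambda_{ip}^2}\to0.$$
We do not need stationarity, mixing, or their condition (A-v) on the convergence of $\mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)/p$.

Our purpose is to simplify the proof of the main result of Aoshima and Yata (2011). By this we mean the asymptotic normality in their Theorem 2.2 together with the two-stage guarantee in their Theorem 2.4. Their Theorems 2.1 and 2.3 and Corollary 2.1 are obtained along the way. We do not treat their second-order results or their other inference problems.

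In Section 2, we state the results, numbered as in that paper, and compare our argument with earlier ones. All proofs are given in the Appendix.

Throughout, $b_1,\dots,b_k$ are known nonzero constants, $\boldsymbol\mu=\sum_i b_i\boldsymbol\mu_i$ and $\mathbf n=(n_1,\dots,n_k)$. Let $\bar{\mathbf x}_{in_i}$ and $\mathbf S_{in_i}$ be the sample mean and the unbiased sample covariance matrix of the first $n_i$ observations from $\pi_i$. We put
$$\mathbf T_{\mathbf n}=\sum_{i=1}^k b_i\bar{\mathbf x}_{in_i},\qquad \boldsymbol\Omega_{\mathbf n}=\mathrm{Cov}(\mathbf T_{\mathbf n})=\sum_{i=1}^k\frac{b_i^2\boldsymbol\Sigma_i}{n_i},\qquad \Sigma_{\mathbf n}=\mathrm{tr}(\boldsymbol\Omega_{\mathbf n}),$$
$$\widehat\Sigma_{\mathbf n}=\sum_{i=1}^k\frac{b_i^2\,\mathrm{tr}(\mathbf S_{in_i})}{n_i},\qquad \sigma_{\mathbf n}^2=2\,\mathrm{tr}(\boldsymbol\Omega_{\mathbf n}^2)=2\sum_{i,j}\frac{b_i^2b_j^2\,\mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)}{n_in_j}.$$
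The symbol $\Rightarrow$ means convergence in distribution. The rounding $[x]$ may be any nondecreasing integer-valued function with $|[x]-x|\le1$.

## 2. GIVEN-BANDWIDTH CONFIDENCE REGION

Fix $\alpha\in(0,1)$ and a bandwidth $\delta>0$, which may depend on $p$. The aim is to choose the sample sizes so that
$$\mathbf R_{\mathbf n}=\Big\{\boldsymbol\mu\in\mathbb R^p:\ \big|\,\|\mathbf T_{\mathbf n}-\boldsymbol\mu\|^2-\widehat\Sigma_{\mathbf n}\big|\le\delta\Big\}$$
has asymptotic coverage probability at least $1-\alpha$.

### 2.1. ASYMPTOTIC NORMALITY AND REQUIRED SAMPLE SIZES

**Theorem 2.1.** *Assume (B-ii) and that the populations are normal. Then, for arbitrary sample sizes, fixed or not, as $p\to\infty$,*
$$\frac{\|\mathbf T_{\mathbf n}-\boldsymbol\mu\|^2-\Sigma_{\mathbf n}}{\sigma_{\mathbf n}}\Rightarrow N(0,1).\tag{2.1}$$

**Theorem 2.2.** *Assume (B-i) and (B-ii). Then (2.1) holds as $p\to\infty$ and $\min_i n_i\to\infty$.*

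**Corollary 2.1.** *Under the conditions of Theorem 2.2, the limit (2.1) also holds with $\widehat\Sigma_{\mathbf n}$ in place of $\Sigma_{\mathbf n}$.*

No restriction is placed on $p/n_i$ or on $n_i/n_j$. Let $z_{\alpha/2}$ be the $(1-\alpha/2)$-quantile of $N(0,1)$, and define
$$C_i=\frac{\sqrt2\,z_{\alpha/2}}{\delta}\,|b_i|\,\mathrm{tr}(\boldsymbol\Sigma_i^2)^{1/4}\sum_{j=1}^k|b_j|\,\mathrm{tr}(\boldsymbol\Sigma_j^2)^{1/4}.\tag{2.2}$$
The triangle inequality for the Frobenius norm gives
$$\sigma_{\mathbf n}\le\sqrt2\sum_{i=1}^k\frac{b_i^2\,\mathrm{tr}(\boldsymbol\Sigma_i^2)^{1/2}}{n_i}\le\frac{\delta}{z_{\alpha/2}}\max_i\frac{C_i}{n_i}.\tag{2.3}$$

**Theorem 2.3.** *Under the conditions of Theorem 2.2, if $n_i\ge C_i$ for all $i$, then $\liminf P(\boldsymbol\mu\in\mathbf R_{\mathbf n})\ge1-\alpha$.*

### 2.2. TWO-STAGE PROCEDURE

The $C_i$ involve the unknown $\mathrm{tr}(\boldsymbol\Sigma_i^2)$. The procedure of Aoshima and Yata (2011) uses the estimator of Yata (2010) and has two steps.

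1. Draw $m\ge4$ pilot observations from each $\pi_i$. Let $\mathbf S_{im(1)}$ and $\mathbf S_{im(2)}$ be the unbiased sample covariance matrices of the first $\lceil m/2\rceil$ of them and of the rest. Let $\widehat C_i$ be (2.2) with every $\mathrm{tr}(\boldsymbol\Sigma_j^2)$ replaced by $W_j=\mathrm{tr}(\mathbf S_{jm(1)}\mathbf S_{jm(2)})\ge0$. Set
$$N_i=\max\{m,\ [\widehat C_i]+1\},\qquad \mathbf N=(N_1,\dots,N_k).\tag{2.4}$$

2. Draw $N_i-m$ further observations from each $\pi_i$, and form $\mathbf R_{\mathbf N}$ from the observations of both stages.

**Theorem 2.4.** *Assume (B-i) and (B-ii). For any nonrandom pilot size with $m\to\infty$ as $p\to\infty$,*
$$\liminf_{p\to\infty}P(\boldsymbol\mu\in\mathbf R_{\mathbf N})\ge1-\alpha.$$

**Remark 2.1.** Aoshima and Yata (2011) assume $\delta=o(p^{1/2})$ and choose a particular pilot size satisfying
$$m\ge\frac{\sqrt2\,z_{\alpha/2}}{\delta}\min_i|b_i|\sigma_{i\star}^{1/2}\sum_{j=1}^k|b_j|\sigma_{j\star}^{1/2}.$$
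Here, $\sigma_{i\star}$ is a known lower bound for $\mathrm{tr}(\boldsymbol\Sigma_i^2)^{1/2}$ of the same order. Since $\mathrm{tr}(\boldsymbol\Sigma_i^2)\ge p\lambda_{ip}^2$, both $C_i$ and $m$ tend to infinity in their setting. With Remark 1.1, this shows that each statement above contains its original counterpart.

### 2.3. COMPARISON WITH EARLIER PROOFS

*Asymptotic normality.* Aoshima and Yata (2011) use three arguments. They apply Lyapunov's theorem under (A-i) and a central limit theorem for mixing sequences under (A-iii). Under (A-ii), they refer to the proof of Chen and Qin (2010) and handle unbalanced sample sizes separately. That proof checks the hypotheses of a martingale central limit theorem by expanding the second moment of a sum of conditional variances and the fourth moments of the increments. The route through Xu et al. (2014) or Wang and Xu (2022) needs an invariance principle followed by a limit theorem for the Gaussian quadratic form.

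Our observation is that *each conditional variance is itself the squared norm of a linear function of the data*. Lemma A.1 therefore controls it directly. Covariances between different conditional variances never arise, and no sum over quadruples of observations is expanded. Bounding every covariance matrix by $\boldsymbol\Omega_{\mathbf n}$ treats all populations and all sample size ratios at once. The Gaussian case comes out as a consequence.

*The second stage.* The original proof needs the precision $N_i-C_i=o_p(m^{1/2})$. This comes from a sharp variance bound for $W_i$, which is stated there without derivation. By conditioning on the earlier observations, we need only ratio consistency. That follows from Lemma A.1 again, since $W_i$ is linear in each of its two factors.

*Borrowed ingredients.* The martingale differences below are those of Bai and Saranadasa (1996) and Chen and Qin (2010). Comparing them with normal variables one at a time is the method of Lindeberg (1922) and Lévy (1937); see Dedecker et al. (2021) for modern quantitative forms. Lemma A.1 is the classical variance bound for quadratic forms; see Whittle (1960) and Chen et al. (2010). Passing from a random sample size to a nearby fixed one is the idea of Anscombe (1952), and cutting the sample just below $C_i$ is taken from Aoshima and Yata (2011). Our contribution is the shorter argument that combines these ingredients, each of which is proved below in the form needed.

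## APPENDIX

We may assume that all $\boldsymbol\mu_i=\mathbf 0$. Inequalities between matrices refer to the positive semidefinite order. For positive semidefinite $\mathbf A$ and $\mathbf B$, recall that $\mathrm{tr}(\mathbf A\mathbf B)$ is nondecreasing in each argument, and that $\mathrm{tr}(\mathbf A^2)\le\lambda_{\max}(\mathbf A)\,\mathrm{tr}(\mathbf A)\le\mathrm{tr}(\mathbf A)^2$.

**Lemma A.1.** *Assume (B-i). Let the vector $\mathbf w$ be a nonrandom linear function of finitely many observations, and let $\mathbf G=\mathrm{Cov}(\mathbf w)$. Then*
$$\mathrm{Var}(\|\mathbf w\|^2)\le K\,\mathrm{tr}(\mathbf G^2).$$
*In particular, since $E\|\mathbf w\|^2=\mathrm{tr}(\mathbf G)$, we have $E\|\mathbf w\|^4\le(K+1)(E\|\mathbf w\|^2)^2$.*

*Proof.* Stack the variables $z_{ijl}$ of these observations into one vector $\mathbf z=(z_j)$, so that $\mathbf w=\mathbf B\mathbf z$ and $\mathbf G=\mathbf B\mathbf B^T$. The two identities in (B-i) extend to $\mathbf z$, because different observations are independent and the coordinates are centered, uncorrelated and of unit variance. These identities say that the variables $z_j^2-1$ and $z_jz_s$ $(j<s)$ are mutually uncorrelated. Hence, with $\mathbf B^T\mathbf B=(c_{js})$,
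$$\mathrm{Var}(\|\mathbf w\|^2)=\sum_jc_{jj}^2\{E(z_j^4)-1\}+2\sum_{j\ne s}c_{js}^2\le K\sum_{j,s}c_{js}^2=K\,\mathrm{tr}(\mathbf G^2).\qquad\square$$

*Proof of Theorem 2.2.* Write $\boldsymbol\Omega=\boldsymbol\Omega_{\mathbf n}$. The ratio in (2.1) is unchanged when all $b_i$ are multiplied by a common factor. So we take $\mathrm{tr}(\boldsymbol\Omega^2)=1$, that is, $\sigma_{\mathbf n}^2=2$.

Put $\mathbf y_{il}=b_i\mathbf x_{il}/n_i$ and $\boldsymbol\Gamma_i=\mathrm{Cov}(\mathbf y_{il})$. Then $\boldsymbol\Omega=\sum_in_i\boldsymbol\Gamma_i$, so $\boldsymbol\Gamma_i\le\boldsymbol\Omega/n_i$. Together with (B-ii), this gives
$$\mathrm{tr}(\boldsymbol\Gamma_i\boldsymbol\Gamma_j)\le\frac1{n_in_j},\qquad \eta:=\lambda_{\max}(\boldsymbol\Omega)\le\sum_in_i\lambda_{\max}(\boldsymbol\Gamma_i)\le\sum_i\frac{\lambda_{\max}(\boldsymbol\Gamma_i)}{\mathrm{tr}(\boldsymbol\Gamma_i^2)^{1/2}}\to0.\tag{A.1}$$

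List the vectors $\mathbf y_{il}$ $(l\le n_i,\ i\le k)$ in any order as $\mathbf y_1,\mathbf y_2,\dots$. Let $\mathbf s_a=\mathbf y_1+\dots+\mathbf y_{a-1}$, $D_a=\mathbf y_a^T\mathbf s_a$ and $Q=\sum_aD_a$. Then
$$\|\mathbf T_{\mathbf n}\|^2-\Sigma_{\mathbf n}=2Q+\sum_a\big(\|\mathbf y_a\|^2-E\|\mathbf y_a\|^2\big).$$
By Lemma A.1 and (A.1), the last sum has variance at most $K\sum_i1/n_i\to0$. It remains to show that $Q\Rightarrow N(0,1/2)$.

Suppose that $\mathbf y_a$ comes from $\pi_i$, and let $E_a$ denote expectation given $\mathbf y_1,\dots,\mathbf y_{a-1}$. Then
$$E_a(D_a)=0,\qquad V_a:=E_a(D_a^2)=\|\boldsymbol\Gamma_i^{1/2}\mathbf s_a\|^2.$$
Since $\mathrm{Cov}(\mathbf s_a)\le\boldsymbol\Omega$ and $\boldsymbol\Gamma_i\le\boldsymbol\Omega/n_i$, the covariance matrix of $\boldsymbol\Gamma_i^{1/2}\mathbf s_a$ has trace at most $1/n_i$ and largest eigenvalue at most $\eta^2/n_i$. Apply Lemma A.1 to this vector and, conditionally, to the scalar $D_a$. We obtain
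$$v_a:=E(V_a)\le\frac1{n_i},\qquad \mathrm{Var}(V_a)\le\frac{K\eta^2}{n_i^2},\qquad E(D_a^4)\le(K+1)E(V_a^2)\le\frac{(K+1)^2}{n_i^2}.\tag{A.2}$$

Fix a real $t$ and write $\iota=\sqrt{-1}$. Let $\phi_a=E\,e^{\iota t(D_1+\dots+D_a)}$, with $\phi_0=1$. Conditioning, Taylor's formula and (A.2) give
$$\begin{aligned}
\big|\phi_a-e^{-t^2v_a/2}\phi_{a-1}\big|&\le E\big|E_a(e^{\iota tD_a})-e^{-t^2v_a/2}\big|\\
&\le\frac{t^2}2E|V_a-v_a|+\frac{|t|^3}6E|D_a|^3+\frac{t^4}8v_a^2\ \le\ c\,\frac{\eta+n_i^{-1/2}}{n_i},
\end{aligned}$$
where $c$ depends only on $t$ and $K$. The factors $e^{-t^2v_a/2}$ are at most one, and $\pi_i$ contributes $n_i$ steps. Telescoping therefore yields
$$\Big|E\,e^{\iota tQ}-\exp\Big(-\frac{t^2}2\sum_av_a\Big)\Big|\le c\sum_{i=1}^k\big(\eta+n_i^{-1/2}\big)\to0.$$
Finally, by (A.1),
$$2\sum_av_a=\sum_{a\ne a'}\mathrm{tr}\{\mathrm{Cov}(\mathbf y_a)\mathrm{Cov}(\mathbf y_{a'})\}=1-\sum_in_i\,\mathrm{tr}(\boldsymbol\Gamma_i^2)\to1.$$
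The continuity theorem for characteristic functions gives $Q\Rightarrow N(0,1/2)$. $\square$

*Proof of Theorem 2.1.* Here $\mathbf T_{\mathbf n}$ has law $N_p(\mathbf 0,\boldsymbol\Omega_{\mathbf n})$, and $\boldsymbol\Omega_{p\mathbf n}=\boldsymbol\Omega_{\mathbf n}/p$. Thus the ratio in (2.1) has the same law for the sample sizes $\mathbf n$ and $p\mathbf n$. Apply Theorem 2.2 to the latter. $\square$

**Lemma A.2.** *Assume the conditions of Theorem 2.2. Let the integers $N_1,\dots,N_k\ge2$ be functions of $\mathcal X=\{\mathbf x_{il}:l\le n_i,\ i\le k\}$ such that $P(N_i\ge n_i)\to1$ and $N_i/n_i\to1$ in probability. Then*
$$\frac{\|\mathbf T_{\mathbf N}-\boldsymbol\mu\|^2-\widehat\Sigma_{\mathbf N}}{\sigma_{\mathbf n}}\Rightarrow N(0,1).$$

*Proof.* Replacing $N_i$ by $\max\{N_i,n_i\}$, we may assume that $d_i=N_i-n_i\ge0$. Keep the notation and normalization of the proof of Theorem 2.2, with $\mathbf y_{il}=b_i\mathbf x_{il}/n_i$ for all $l$.

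Let $U_{ij}(\mathbf N)$ be the sum of $\mathbf y_{il}^T\mathbf y_{jl'}$ over $l\le N_i$ and $l'\le N_j$ with $(i,l)\ne(j,l')$. Subtracting $\widehat\Sigma_{\mathbf N}$ cancels the squared norms of single observations and leaves
$$\|\mathbf T_{\mathbf N}\|^2-\widehat\Sigma_{\mathbf N}=\sum_{i,j}\frac{n_in_j}{N_i(N_j-1_{\{i=j\}})}\,U_{ij}(\mathbf N).\tag{A.3}$$
The coefficients in (A.3) tend to one in probability, and $\sum_{i,j}U_{ij}(\mathbf n)=2Q\Rightarrow N(0,2)$. Inner products belonging to different unordered pairs of observations are uncorrelated, so (A.1) gives $E\{U_{ij}(\mathbf n)^2\}\le2$. Hence it suffices to show that $U_{ij}(\mathbf N)-U_{ij}(\mathbf n)=o_p(1)$.

Put $\mathbf f_i=\sum_{l\le n_i}\mathbf y_{il}$ and $\mathbf g_i=\sum_{n_i<l\le N_i}\mathbf y_{il}$. Then
$$U_{ij}(\mathbf N)-U_{ij}(\mathbf n)=\mathbf f_i^T\mathbf g_j+\mathbf f_j^T\mathbf g_i+U'_{ij},$$
where $U'_{ij}$ collects the terms with $l>n_i$ and $l'>n_j$. Given $\mathcal X$, the $d_i$ and $\mathbf f_i$ are fixed, while the later observations keep their joint law. So the three terms have conditional second moments at most
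$$d_j\,\mathbf f_i^T\boldsymbol\Gamma_j\mathbf f_i,\qquad d_i\,\mathbf f_j^T\boldsymbol\Gamma_i\mathbf f_j,\qquad \frac{2d_id_j}{n_in_j}.$$
All three are $o_p(1)$, because $E(\mathbf f_i^T\boldsymbol\Gamma_j\mathbf f_i)=n_i\,\mathrm{tr}(\boldsymbol\Gamma_i\boldsymbol\Gamma_j)\le1/n_j$ and $d_j/n_j=o_p(1)$ for all $i,j$. The conditional Chebyshev inequality and bounded convergence finish the proof. $\square$

*Proof of Corollary 2.1 and Theorem 2.3.* The corollary is Lemma A.2 with $\mathbf N=\mathbf n$. The theorem follows from it, since (2.3) gives $\delta\ge z_{\alpha/2}\sigma_{\mathbf n}$. $\square$

*Proof of Theorem 2.4.* Let $\bar{\mathbf x}$ and $\mathbf S$ be the sample mean and covariance matrix of $r\ge2$ observations from $\pi_i$, and let $\mathbf M$ be a fixed positive semidefinite matrix. Stack the $r$ vectors $\mathbf M^{1/2}(\mathbf x_{il}-\bar{\mathbf x})$ into $\mathbf w$. Then
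$$\|\mathbf w\|^2=(r-1)\,\mathrm{tr}(\mathbf M\mathbf S),\qquad \mathrm{Cov}(\mathbf w)=\mathbf P\otimes(\mathbf M^{1/2}\boldsymbol\Sigma_i\mathbf M^{1/2}),$$
where $\mathbf P=\mathbf I_r-\mathbf 1\mathbf 1^T/r$ is a projection of rank $r-1$. Lemma A.1 gives $\mathrm{Var}(\|\mathbf w\|^2)\le K(r-1)\,\mathrm{tr}(\mathbf M\boldsymbol\Sigma_i)^2$, and hence
$$E\big|\mathrm{tr}(\mathbf M\mathbf S)-\mathrm{tr}(\mathbf M\boldsymbol\Sigma_i)\big|\le\sqrt{K/(r-1)}\ \mathrm{tr}(\mathbf M\boldsymbol\Sigma_i).\tag{A.4}$$

Use (A.4) first with $(\mathbf M,\mathbf S)=(\mathbf S_{im(2)},\mathbf S_{im(1)})$, conditionally on $\mathbf S_{im(2)}$, and then with $(\mathbf M,\mathbf S)=(\boldsymbol\Sigma_i,\mathbf S_{im(2)})$. Since $E(\mathbf S_{im(2)})=\boldsymbol\Sigma_i$, the triangle inequality gives
$$E\big|W_i/\mathrm{tr}(\boldsymbol\Sigma_i^2)-1\big|=O(m^{-1/2}).$$
Let $\varepsilon=m^{-1/4}$. By Markov's inequality, with probability tending to one, all the ratios $W_i/\mathrm{tr}(\boldsymbol\Sigma_i^2)$ lie in $[1-\varepsilon,1+\varepsilon]$. On that event, so do all the ratios $\widehat C_i/C_i$.

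Define the nonrandom sizes $n_i=\max\{m,\ [(1-\varepsilon)C_i]+1\}$. On the same event, (2.4) gives
$$n_i\le N_i\le\frac{1+\varepsilon}{1-\varepsilon}\,n_i+2.$$
Since $n_i\ge m\to\infty$ and $\mathbf N$ depends only on the pilot observations, Lemma A.2 applies. By (2.3), $\delta\ge(1-\varepsilon)z_{\alpha/2}\sigma_{\mathbf n}$. Therefore
$$P(\boldsymbol\mu\in\mathbf R_{\mathbf N})\ge P\left(\frac{\big|\,\|\mathbf T_{\mathbf N}-\boldsymbol\mu\|^2-\widehat\Sigma_{\mathbf N}\big|}{\sigma_{\mathbf n}}\le(1-\varepsilon)z_{\alpha/2}\right)\to1-\alpha.\qquad\square$$
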